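# Implicit Forgetting in Overparametrized Neural Networks Trained with Heavy-Tailed SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Injecting $\alpha$-stable noise into stochastic gradient descent (SGD) makes the weights of a wide one-hidden-layer network compressible at each fixed training time. We ask what the network computes if training continues. For saturating activations such as tanh, we show that it forgets the data. For every $\alpha\in(1,2)$, every noise level and every distribution of the data on a compact nondegenerate input set, the output of a network of width $n$ at time $t$ is $O(t^{1-2/\alpha}+n^{-1/2})$, uniformly in the step size and the batch size. The rate is sharp: at infinite width and for continuous data, the leading term is an explicit kernel predictor. Forgetting also occurs for every rotation-invariant noise with finite mean and infinite variance, and infinite variance is the property that produces compressibility. With Gaussian noise, in contrast, the mean-field predictor converges without any weight decay, and its limit becomes optimal as the noise vanishes. Our main tools are occupation and small-ball estimates, valid for all times, for heavy-tailed walks with a large adapted drift concentrated near an arbitrary family of hyperplanes through the origin.

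## 1 Introduction

Heavy tails have become a common explanation for desirable properties of trained networks. They have been observed in gradient noise (Şimşekli et al., 2019), and heavy-tailed weights have been linked to compressibility and generalization (Barsbey et al., 2021). Wan et al. (2023) turned this link into an algorithm. They add $\alpha$-stable noise to the iterates of a one-hidden-layer network with a bounded activation and a fixed output layer. They prove that at any fixed time, a small fraction of the columns of a wide network carries almost all of its Frobenius norm.

That guarantee concerns the weights, and it does not describe the predictor. Over a fixed horizon, weak noise barely changes the predictor, but the long-time theory of noisy training does not cover this algorithm. Global convergence results for mean-field Langevin dynamics use Gaussian noise and a confinement such as weight decay (Mei et al., 2018; Hu et al., 2021; Nitanda et al., 2022; Chizat, 2022), as does the recent finite-width analysis of Tsipory et al. (2026). Ergodicity results for McKean–Vlasov equations with Lévy noise use a dissipative drift and weak interaction (Liang et al., 2021). Here nothing confines the weights. Their divergence need not be harmful, since saturated neurons with well-chosen directions can form an excellent predictor.

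In this paper, we show that the tails of the noise decide whether training keeps control of those directions. Let $R$ be a convex risk, $f_t$ the mean-field tanh network with biases at time $t$, and $\sigma$ the noise level. Our results imply

$$
\lim_{\sigma\to0}\ \lim_{t\to\infty}R(f_t)=\begin{cases}\text{the infimum of } R \text{ over all networks},&\alpha=2,\\ R(0),&1<\alpha<2.\end{cases}
$$

We also find the exact rate of forgetting and the last trace that the data leave in the predictor.

The mechanism is simple to describe. A neuron $\theta$ receives a gradient from an input $x$ only near the hyperplane $\theta\cdot x=0$. A free stable process spends time of order $t^{1-1/\alpha}$ there, while it travels a distance $t^{1/\alpha}$. The two scales agree when $\alpha=2$, and otherwise their ratio $t^{1-2/\alpha}$ vanishes. The difficulty is that a neuron does not move freely. The gradient may be far stronger than the noise, and the gradient of one input can push the neuron onto the hyperplane of another.

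We resolve this with two technical contributions. The first is an occupation bound of the same order as for the free process, proved by induction over the subspaces spanned by the inputs. The second is a multiscale argument that turns it into a small-ball bound of the free order at each fixed time. Neither requires a small drift or a Markov property.

The closest earlier results concern locally perturbed random walks, and the basic dichotomy is due to that literature. A simple random walk perturbed at one point rescales to skew Brownian motion (Harrison and Shepp, 1981). An integrable perturbation at one point disappears from a stable scaling limit (Iksanov and Pilipenko, 2023; Dong et al., 2023, Theorem 2.1(b); see the survey of Pilipenko, 2026). These stable results are qualitative, one-dimensional and Markovian. We need rates, infinitely many intersecting hyperplanes, and drifts that depend on the other neurons. Our result for general noise also requires no domain of attraction. A second related literature gives heat kernel bounds for stable processes with drift, on bounded time intervals (Bogdan and Jakubowski, 2007) or globally for small divergence-free drifts (Jakubowski, 2011). Neither setting contains ours.

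## 2 Preliminaries and Technical Background

**Notation.** Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\Pi_W$ is the orthogonal projection onto a subspace $W$. We set $g(z)=(1+|z|)^{-3}$. Positive constants $c,C$ may change from line to line. They may depend on the model, the data distribution, the noise and the initial law, but not on the time, width, step size or batch size.

**Stable processes.** Let $L$ be a Lévy process in $\mathbb R^d$ with $\mathbb E e^{iu\cdot L_t}=e^{-t\psi(u)}$. Following Wan et al. (2023), we consider

- **Type-I:** $\psi(u)=|\sum_j u_j|^\alpha$;
- **Type-II:** $\psi(u)=\sum_j|u_j|^\alpha$;
- **Type-III:** $\psi(u)=\|u\|^\alpha$.

We take $\alpha\in(1,2)$ except in Appendix A. In each case $\psi(u)=\int|u\cdot v|^\alpha\Lambda(dv)$ for a finite measure $\Lambda$ on the sphere. The noise $N=\sigma L$, with $\sigma>0$, has semigroup $P_tu(\theta)=\mathbb E u(\theta+N_t)$ and generator

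$$
\mathcal Lu(\theta)=c_\alpha\sigma^\alpha\int\Lambda(dv)\ \mathrm{p.v.}\!\int_{\mathbb R}\frac{u(\theta+sv)-u(\theta)}{|s|^{1+\alpha}}\,ds .
$$

**Stable densities.** The rotation-invariant stable density on $\mathbb R^m$ satisfies $p(y)\asymp(1+\|y\|)^{-m-\alpha}$ and $\|\nabla p\|\le Cp$ (Blumenthal and Getoor, 1960; Bogdan and Jakubowski, 2007). Hence, for some $k$,

$$
p(y+h)+\|\nabla p(y+h)\|\le C(1+\|h\|)^k\,p(y). \tag{1}
$$

This property passes to products and marginals. It therefore holds for $N_1\cdot x$ whenever $\psi(x)>0$, and for every nonzero orthogonal projection of Type-II or Type-III noise.

**Compressibility.** If the columns of a matrix are i.i.d. with infinite second moment, then any fixed fraction of the largest columns asymptotically carries the whole Frobenius norm (Gribonval et al., 2012). This is the criterion through which Wan et al. (2023) obtain compressibility.

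## 3 Problem Setting and the Main Results

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$. It may be the empirical distribution of a training set, and $\mathcal X$ may also contain test inputs. The network and its risk are

$$
f_t(x)=\frac1n\sum_{i=1}^n\varphi(\theta^i_t\cdot x),\qquad R(f)=\int\ell(f(x),y)\,d\mathcal D .
$$

We index the iterates by the time $t\in\eta\mathbb N$, where $\eta$ is the step size:

$$
\theta^i_{t+\eta}=\theta^i_t+\eta b^i_t+(N^i_{t+\eta}-N^i_t),\qquad
b^i_t=-\int\partial_1\ell(f_t(x),y)\,\varphi'(\theta^i_t\cdot x)\,x\,d\mathcal D_t. \tag{2}
$$

The $N^i$ are independent copies of $N$. The measure $\mathcal D_t$ is either $\mathcal D$, which gives the recursion analysed by Wan et al., or the empirical measure of a fresh i.i.d. minibatch. We assume $\eta\le1$, since a larger step can be absorbed into $\ell$ and $\sigma$.

We include two limiting cases, both with $\mathcal D_t=\mathcal D$. The case $n=\infty$ is a single neuron with $f_t(x)=\mathbb E\varphi(\theta_t\cdot x)$. The case $\eta=0$ is the equation $d\theta^i_t=b^i_t\,dt+dN^i_t$.

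**Assumption 1.**

- *Activation:* $\varphi\in C^2$, $\varphi(\pm\infty)=\pm1$, $|\varphi'|\le Bg$ and $|\varphi''|\le B$.
- *Loss:* $\ell\ge0$, $R(0)<\infty$, and $|\partial_1\ell(z,y)|+|\partial_1^2\ell(z,y)|\le B$ for $|z|\le\|\varphi\|_\infty$.
- *Inputs:* $\mathcal X$ is a compact subset of the closed unit ball on which $\psi>0$.
- *Initialization:* the $\theta^i_0$ are i.i.d., integrable, and independent of the noise and the minibatches.

This covers tanh, erf and the recentred and rescaled sigmoid, with the square or logistic loss and bounded labels. For Types II and III, the condition $\psi>0$ only says that $0\notin\mathcal X$. For Type I it holds, for example, for nonzero inputs with nonnegative entries. We say that the model *has biases* if the last coordinate of $x$ is a nonzero constant on $\mathcal X$.

**Theorem 3.1.** *Suppose that Assumption 1 holds, with noise of any of the three types. There is $C$ such that for all $n\le\infty$, $\eta\in[0,1]$, $t\ge1$ and $x\in\mathcal X$,*

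$$
\mathbb E\big|\varphi(\theta^i_t\cdot x)-\operatorname{sign}(N^i_t\cdot x)\big|\le Ct^{1-2/\alpha},
\qquad
\mathbb E|f_t(x)|\le Ct^{1-2/\alpha}+n^{-1/2}.
$$

*In particular, $\mathbb E|R(f_t)-R(0)|\le C(t^{1-2/\alpha}+n^{-1/2})$.*

Thus the response of each neuron is eventually determined by its own noise, however small $\sigma$ is. To describe what remains of the data, let $q_u(x,x')$ be the density of $(L_1\cdot x,\,L_u\cdot x')$ at the origin, and define

$$
K_\alpha(x,x')=4\,(x\cdot x')\int_0^1q_u(x,x')\,du,\qquad
\mu(dx)=\mathbb E[\partial_1\ell(0,y)\mid x]\,\mathcal D(dx).
$$

**Theorem 3.2.** *Suppose that Assumption 1 holds, that $n=\infty$, and that the noise is of Type II or III. Suppose also that the input distribution gives no mass to any line through the origin. Then, for each $x\in\mathcal X$ and uniformly in $\eta\in[0,1]$,*

$$
\lim_{t\to\infty}t^{2/\alpha-1}f_t(x)=-\frac1{\sigma^2}\int K_\alpha(x,x')\,\mu(dx'),
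$$

$$
\lim_{t\to\infty}t^{2/\alpha-1}\big(R(0)-R(f_t)\big)=\frac1{\sigma^2}\iint K_\alpha\,d\mu\,d\mu .
$$

*For Type-III noise and a model with biases, the second limit is strictly positive unless $\mu=0$.*

For a convex loss, $\mu=0$ means that the zero predictor is already optimal. Under the hypotheses of the last sentence, the rate in Theorem 3.1 is therefore attained whenever there is something to learn. For the square loss, the limiting predictor is a kernel average of the labels. The kernel depends on neither the data nor the activation, so no learned features survive at this order.

One might hope to keep compressibility and avoid forgetting by choosing other tails. Among integrable rotation-invariant noises, no choice with infinite variance achieves this.

**Theorem 3.3.** *Let $\eta=1$, and let the increments of $N$ in (2) be i.i.d. and rotation invariant, with finite mean and infinite variance. Suppose that Assumption 1 holds, with $0\notin\mathcal X$ in place of $\psi>0$. Then, for each $x\in\mathcal X$,*

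$$
\lim_{t\to\infty}\ \sup_{n\le\infty}\ \mathbb E\big|\varphi(\theta^i_t\cdot x)-\operatorname{sign}(N^i_t\cdot x)\big|=0 .
$$

*Consequently, $\limsup_{t\to\infty}\mathbb E|f_t(x)|\le n^{-1/2}$.*

## 4 Proof Strategy and Intermediate Results

We follow one neuron and retain only one feature of its gradient. For $\eta\in(0,1]$, call an adapted process

$$\theta_{t+\eta}=\theta_t+\eta b_t+N_{t+\eta}-N_t$$

*admissible* if $b_t$ is $\mathcal F_{t+\eta}$-measurable, the increments of $N$ after time $t$ are independent of $(\mathcal F_t,b_t)$, and

$$
\|b_t\|\le B^2,\qquad \mathbb E\big[|v\cdot b_t|\,\big|\,\mathcal F_t\big]\le B^2\int|v\cdot x|\,g(\theta_t\cdot x)\,d\mathcal D\quad\text{for all }v\in\mathbb R^d. \tag{3}
$$

Each neuron in (2) is admissible. The function

$$G(\theta)=\int g(\theta\cdot x)\,d\mathcal D\le1$$

measures how much of the data leaves the neuron unsaturated. By (3), $\mathbb E[\|b_t\|\mid\mathcal F_t]\le CG(\theta_t)$.

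Our first estimate bounds the total distance that the gradient can move a neuron. Set $a(t)=1+t^{1-1/\alpha}$ for stable noise, and $a(t)=1+\sqrt t$ for the noise of Theorem 3.3. All sums over time are taken on the grid $\eta\mathbb N$.

**Theorem 4.1.** *For each integer $j\ge1$ there is $C_j$ such that every admissible process satisfies, for all $s$ and $t$,*

$$
\mathbb E\Big[\Big(\eta\sum_{s\le u<s+t}\|b_u\|\Big)^j\,\Big|\,\mathcal F_s\Big]\le C_j\,a(t)^j .
$$

The proof bounds the time spent in tubes $\{\|\Pi_W\theta\|\le r\}$, where $W$ is spanned by inputs. An input in $W$ produces a drift almost orthogonal to $\Pi_W\theta$, so a radial Lyapunov function barely feels it. Inputs outside $W$ matter only in finitely many tubes of higher codimension. This permits an induction on $W$.

We then pass from time averages to a fixed time. Over a window of length $s$, the drift is smaller than the noise by a factor $s^{1-2/\alpha}$. These factors are summable over dyadic $s$, so the drift increases small-ball bounds by at most a constant factor.

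**Theorem 4.2.** *Let the noise be stable. Every admissible process satisfies*

$$
\sup_{x\in\mathcal X,\ y\in\mathbb R}\mathbb P(|\theta_t\cdot x-y|\le1)\le C(1+t)^{-1/\alpha},\qquad \mathbb E\,G(\theta_t)\le C(1+t)^{-1/\alpha}.
$$

*For Types II and III and any subspace $W$, we also have*

$$\sup_{y\in W}\mathbb P(\|\Pi_W\theta_t-y\|\le1)\le C_W(1+t)^{-\dim W/\alpha}.$$

Theorem 3.1 follows by removing the gradient steps one at a time. Applying the same expansion twice gives Theorem 3.2. Theorem 3.3 needs only Theorem 4.1.

**Additional theoretical results.** Appendix A treats Gaussian noise. The weights still diverge, but in self-similar variables the process becomes a confined mean-field Langevin dynamics. Its predictor converges to an entropy-regularized optimum over networks of sign neurons.

## 5 Conclusion

We determined the long-time behaviour of saturating networks trained with injected heavy-tailed noise. The infinite variance that makes the weights compressible also erases the predictor, at the sharp rate $t^{1-2/\alpha}$ in the stable case. The algorithm therefore needs a safeguard, such as early stopping, decaying noise or confinement, that its Gaussian counterpart does not need.

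Our analysis has three limitations. (i) It uses saturation and a fixed output layer. It does not apply to the ReLU networks in the experiments of Wan et al. (2023), which were also stopped early. (ii) The constants depend on $\sigma$, $d$ and $\mathcal D$ in a way that we do not quantify. (iii) The upper bounds cover finite training sets, but the exact leading term is proved only for continuous data.

## References

- M. Barsbey, M. Sefidgaran, M. A. Erdogdu, G. Richard and U. Şimşekli (2021). Heavy tails in SGD and compressibility of overparametrized neural networks. *NeurIPS*.
- R. M. Blumenthal and R. K. Getoor (1960). Some theorems on stable processes. *Trans. Amer. Math. Soc.* 95.
- K. Bogdan and T. Jakubowski (2007). Estimates of heat kernel of fractional Laplacian perturbed by gradient operators. *Comm. Math. Phys.* 271.
- L. Chizat (2022). Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.
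- C. Dong, O. Iksanov and A. Pilipenko (2023). On a discrete approximation of a skew stable Lévy process. arXiv:2302.07298.
- R. Gribonval, V. Cevher and M. E. Davies (2012). Compressible distributions for high-dimensional statistics. *IEEE Trans. Inf. Theory* 58.
- J. M. Harrison and L. A. Shepp (1981). On skew Brownian motion. *Ann. Probab.* 9.
- R. Holley and D. Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.
- K. Hu, Z. Ren, D. Šiška and Ł. Szpruch (2021). Mean-field Langevin dynamics and energy landscape of neural networks. arXiv:1905.07769.
- A. Iksanov and A. Pilipenko (2023). On a skew stable Lévy process. *Stochastic Process. Appl.* 156.
- T. Jakubowski (2011). Fractional Laplacian with singular drift. arXiv:1107.3371.
- M. Liang, M. B. Majka and J. Wang (2021). Exponential ergodicity for SDEs and McKean–Vlasov processes with Lévy noise. arXiv:1901.11125.
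- S. Mei, A. Montanari and P.-M. Nguyen (2018). A mean field view of the landscape of two-layers neural networks. arXiv:1804.06561.
- A. Nitanda, D. Wu and T. Suzuki (2022). Convex analysis of the mean field Langevin dynamics. arXiv:2201.10469.
- A. Pilipenko (2026). Functional limit theorems for perturbed random walks. arXiv:2609.17262.
- U. Şimşekli, L. Sagun and M. Gürbüzbalaban (2019). A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*.
- M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry (2026). Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
- V. N. Vapnik and A. Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
- Y. Wan, M. Barsbey, A. Zaidi and U. Şimşekli (2023). Implicit compressibility of overparametrized neural networks trained with heavy-tailed SGD. arXiv:2306.08125.

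# Appendix

- Section A shows that Gaussian noise does not cause forgetting.
- Section B contains a covering lemma and constructs the Lyapunov functions.
- Section C proves the theorems of Sections 3 and 4.

## A No Forgetting in the Brownian Case

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Define

$$f_\nu(x)=\int\operatorname{sign}(z\cdot x)\,\nu(dz),\qquad \mathcal E(\nu)=R(f_\nu)+\sigma^2\mathrm{KL}(\nu|\gamma).$$

**Proposition A.1.** *Let $\psi(u)=\|u\|^2$, $n=\infty$ and $\eta=0$. Suppose that Assumption 1 holds, that $\ell(\cdot,y)$ is convex, and that the initial law has finite entropy relative to $\gamma$. Then $\mathcal E$ has a unique minimizer $\nu_\sigma$, and*

$$\sup_{x\in\mathcal X}|f_t(x)-f_{\nu_\sigma}(x)|\le C(1+t)^{-c}.$$

*If $\varphi$ is nondecreasing and the model has biases, then $R(f_{\nu_\sigma})$ tends, as $\sigma\to0$, to the infimum of $R$ over all finite networks.*

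*Proof.* We combine the classical self-similar change of variables with the entropy sandwich argument of Nitanda et al. (2022) and Chizat (2022).

Sublevel sets of $\mathrm{KL}(\cdot|\gamma)$ are sequentially compact for setwise convergence, along which $R(f_\nu)$ converges. So the strictly convex functional $\mathcal E$ has a unique minimizer. Its first-order condition reads $\nu_\sigma\propto e^{-V/\sigma^2}\gamma$, where
$$V(z)=\int\partial_1\ell(f_{\nu_\sigma}(x),y)\operatorname{sign}(z\cdot x)\,d\mathcal D$$
is bounded. Convexity of $R$ then gives

$$
\mathcal E(\nu)-\mathcal E(\nu_\sigma)\ge\sigma^2\mathrm{KL}(\nu|\nu_\sigma). \tag{4}
$$

Put $\tau=\log(1+t)$, $\lambda_\tau=\sigma\sqrt2\,e^{\tau/2}$ and $Z_\tau=\theta_t/\lambda_\tau$, and let $\nu_\tau$ be the law of $Z_\tau$. For a standard Brownian motion $\mathsf B$,

$$
dZ_\tau=-\tfrac12\big(Z_\tau+\sigma^{-2}\nabla V_\tau(Z_\tau)\big)d\tau+d\mathsf B_\tau,\qquad
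V_\tau(z)=\int\partial_1\ell(f_t(x),y)\,\varphi(\lambda_\tau z\cdot x)\,d\mathcal D .
$$

Let $\hat\nu_\tau\propto e^{-V_\tau/\sigma^2}\gamma$. The potentials $V_\tau$ are uniformly bounded. By Holley and Stroock (1987), the relative Fisher information therefore satisfies $I(\cdot|\hat\nu_\tau)\ge4\kappa\,\mathrm{KL}(\cdot|\hat\nu_\tau)$ for a fixed $\kappa\in(0,1/4]$.

Define $\mathcal E_\tau$ like $\mathcal E$, with $\varphi(\lambda_\tau\,\cdot)$ in place of the sign. Set $H_\tau(z)=\int(1+\lambda_\tau|z\cdot x|)^{-2}d\mathcal D$. Then

$$0\le H_\tau\le1,\qquad \gamma(H_\tau)\le Ce^{-\tau/2},\qquad |\mathcal E_\tau(\nu)-\mathcal E(\nu)|\le C\nu(H_\tau).$$

For $\nu'\in\{\hat\nu_\tau,\nu_\sigma\}$ and $\varepsilon>0$, the variational formula for entropy gives

$$
\nu(H_\tau)\le\varepsilon\,\mathrm{KL}(\nu|\nu')+\varepsilon\log\big(1+e^{1/\varepsilon}\nu'(H_\tau)\big)\le\varepsilon\,\mathrm{KL}(\nu|\nu')+C_\varepsilon e^{-\tau/2}. \tag{5}
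$$

On bounded time intervals $\nabla V_\tau$ is bounded and Lipschitz, so the usual entropy dissipation identity applies. The explicit time dependence of $\mathcal E_\tau$ contributes at most $C\nu_\tau(H_\tau)$, because $|z\varphi'(z)|\le B(1+|z|)^{-2}$. Using (5), we obtain for almost every $\tau$

$$
\frac d{d\tau}\mathcal E_\tau(\nu_\tau)\le-\frac{\sigma^2}2I(\nu_\tau|\hat\nu_\tau)+C\nu_\tau(H_\tau)\le-\kappa\sigma^2\mathrm{KL}(\nu_\tau|\hat\nu_\tau)+Ce^{-\tau/2}.
$$

Convexity of $R$ gives $\sigma^2\mathrm{KL}(\nu_\tau|\hat\nu_\tau)\ge\mathcal E_\tau(\nu_\tau)-\mathcal E_\tau(\nu_\sigma)$. Hence $D(\tau)=\mathcal E_\tau(\nu_\tau)-\mathcal E(\nu_\sigma)$ satisfies $D'\le-\kappa D+Ce^{-\tau/2}$, and so $D\le Ce^{-\kappa\tau}$. By (4),
$$\sigma^2\mathrm{KL}(\nu_\tau|\nu_\sigma)\le D+C\nu_\tau(H_\tau).$$
By (5), both $\mathrm{KL}(\nu_\tau|\nu_\sigma)$ and $\nu_\tau(H_\tau)$ are then $O(e^{-\kappa\tau})$. Pinsker's inequality proves the convergence.

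For the last claim, let $\zeta$ have distribution function $(1+\varphi)/2$. Then
$$\varphi(\theta\cdot x)=\mathbb E\operatorname{sign}\big((\theta-\zeta e_d/x_d)\cdot x\big),$$
and the argument of the sign is almost surely nonzero. By truncating $\zeta$ and adding a small Gaussian vector, we approximate any finite network pointwise by functions $f_\nu$ with $\mathrm{KL}(\nu|\gamma)<\infty$. The upper bound now follows from $R(f_{\nu_\sigma})\le R(f_\nu)+\sigma^2\mathrm{KL}(\nu|\gamma)$. The lower bound holds because $f_{\nu_\sigma}=\lim f_t$, and each $f_t$ is an $L^2(\mathcal D)$ limit of finite networks. ∎

## B Technical Lemmas

### B.1 Covering by slabs

**Lemma B.1.** *Let $E\subset\mathcal X$ be Borel, let $\omega:\mathbb R\to\mathbb R_+$ be bounded and vanish at infinity, and let $\delta>0$. There are $r<\infty$ and finitely many $x_j\in E$ such that*

$$
\Big\{\theta:\int_{x\in E}\omega(\theta\cdot x)\,d\mathcal D\ge\delta\Big\}\subset\bigcup_j\{\theta:|\theta\cdot x_j|\le r\}.
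$$

*Proof.* We may assume that $E$ has positive mass. Choose $r$ so that $\omega\le\delta/2$ outside $[-r,r]$. For $\theta$ in the set on the left, $\{x\in E:|\theta\cdot x|\le r\}$ has mass at least $\delta/(2\|\omega\|_\infty)$. Slabs form a class of finite VC dimension, so their empirical frequencies under $\mathcal D(\cdot\mid x\in E)$ converge uniformly (Vapnik and Chervonenkis, 1971). Some finite sample therefore meets all of these sets. ∎

### B.2 Lyapunov functions

The next identity is a one-dimensional form of the classical conformal identity for the fractional Laplacian. We include a proof for our range of $\alpha$.

**Lemma B.2.** *Let $u_0(s)=(1+s^2)^{(\alpha-1)/2}$. For some $c>0$,*

$$
\mathrm{p.v.}\!\int\frac{u_0(y)-u_0(s)}{|y-s|^{1+\alpha}}\,dy=c\,(1+s^2)^{-(1+\alpha)/2}.
$$

*Proof.* Substitute $z=s+(1+s^2)/(y-s)$, so that $1+z^2=(1+s^2)(1+y^2)/(y-s)^2$. The integral becomes

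$$
(1+s^2)^{-(1+\alpha)/2}\lim_{r\to\infty}\int_{|z-s|<r}\big(u_0(z)-|z-s|^{\alpha-1}\big)\,dz .
$$

Replacing $|z-s|^{\alpha-1}$ by $|z|^{\alpha-1}$ changes the last integral by $O(r^{\alpha-2})$. Thus $c=\int(u_0(z)-|z|^{\alpha-1})\,dz\in(0,\infty)$. ∎

For an admissible process, write

$$
S_t(F)=\eta\sum_{s<t}\mathbb EF(\theta_s),\qquad \mathcal A_tu=\eta^{-1}\mathbb E[u(\theta_{t+\eta})-u(\theta_t)\mid\mathcal F_t].
$$

Call a Lipschitz function $u$ *slow* if for each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all admissible processes and all $t$,

$$\mathbb E[u(\theta_t)-u(\theta_0)]\le C_\varepsilon a(t)+\varepsilon S_t(G).$$

Let $\mathcal W$ be the family of nonzero subspaces spanned by points of $\mathcal X$. For $W\in\mathcal W$, put $G^W(\theta)=\int_{x\notin W}g(\theta\cdot x)\,d\mathcal D$.

**Lemma B.3.** *The following hold for stable noise, uniformly in $\eta\in(0,1]$, and for the noise of Theorem 3.3.*

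*(a) For each $W\in\mathcal W$ there are a slow function $u_W$, a positive continuous function $\Gamma$ on $W$, and a bounded function $\omega\ge0$ on $W$ vanishing at infinity, such that*

$$\mathcal A_tu_W\ge\Gamma(z)-\omega(z)\,G^W(\theta_t),\qquad z=\Pi_W\theta_t .$$

*(b) There are a slow function $U$, a constant $c_0>0$, and a bounded function $\omega\ge0$ on $\mathbb R$ vanishing at infinity, such that*

$$\mathcal A_tU\ge G(\theta_t)\Big(c_0-\int\omega(\theta_t\cdot x)\,d\mathcal D\Big).$$

*Proof.* **Step 1: reduction of (a).** Let $u$ be a function of $z=\Pi_W\theta$ whose gradient is bounded and vanishes as $\|z\|\to\infty$. Then $|u(z+h)-u(z)|\le\varepsilon\|h\|+C_\varepsilon$. Since $\mathbb E\|\theta_t-\theta_0-N_t\|\le CS_t(G)$, the function $u$ is slow provided that

$$P_tu-u\le Ca(t). \tag{6}$$

Let $\xi=\Pi_WN_\eta$, and define

$$
Q(z)=\eta^{-1}(P_\eta u-u)(z),\qquad e(z)=\sup_{h\in W,\ \|h\|\le B^2}\mathbb E\|\nabla u(z+h+\xi)-\nabla u(z)\|.
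$$

We have $\mathcal A_tu=Q(z)+\mathbb E\big[\int_0^1b_t\cdot\nabla P_\eta u(\theta_t+r\eta b_t)\,dr\,\big|\,\mathcal F_t\big]$. Applying (3) and separating the inputs in $W$ from the others gives

$$
\mathcal A_tu\ge Q(z)-C\int_{x\in W}\big(|x\cdot\nabla u(z)|+e(z)\big)g(z\cdot x)\,d\mathcal D-C\big(\|\nabla u(z)\|+e(z)\big)G^W(\theta_t),
$$

where $C$ does not depend on $u$. The coefficient of $G^W$ is bounded and vanishes at infinity, uniformly in $\eta$.

We will construct such functions $u$, depending on a scale $M\ge1+4B^2$, that satisfy (6), have $Q$ bounded below by a positive continuous function, and obey

$$
\sup_{z\in W,\ x\in W\cap\mathcal X}\frac{\big(|x\cdot\nabla u(z)|+e(z)\big)g(z\cdot x)}{Q(z)}\longrightarrow0\qquad(M\to\infty). \tag{7}
$$

For large $M$ the integral term is then at most $Q/2$, which proves (a). Below, $w=w(z)=(M^2+\|z\|^2)^{1/2}$.

**Step 2: stable noise.** Take $u=w^{\alpha-1}$. Then $P_tu-u\le\mathbb E\|N_t\|^{\alpha-1}=Ct^{1-1/\alpha}$, which is (6).

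Fix a direction $v$ with $\bar v=\Pi_Wv\ne0$. Write $z=z_\perp+s\bar v$ with $z_\perp\perp\bar v$, and let $\beta=(M^2+\|z_\perp\|^2)^{1/2}$. By Lemma B.2 and scaling, this direction contributes $c(\beta\|\bar v\|)^\alpha w^{-1-\alpha}$ to $\mathcal Lu$. For $x\in W\cap\mathcal X$,

$$|v\cdot x|\le\|\bar v\|,\qquad |s||v\cdot x|\le|z\cdot x|+\beta,\qquad w\le\beta+|s|\|\bar v\|.$$

Therefore $|v\cdot x|\,w\le2\beta\|\bar v\|(1+|z\cdot x|)$. Integrating against $\Lambda$ yields

$$
\mathcal Lu(z)\ge c\,\psi(x)\,w^{-1}(1+|z\cdot x|)^{-\alpha}.
$$

By Dynkin's formula, $Q=\eta^{-1}\int_0^\eta P_s\mathcal Lu\,ds$. Restricting to the event $\|N_s\|\le1$ gives $Q(z)\ge cw^{-1}(1+|z\cdot x|)^{-\alpha}$, with $c$ independent of $M$, $x$ and $\eta$.

Next, $|x\cdot\nabla u|\le M^{\alpha-2}w^{-1}|z\cdot x|$. When $\|h+\xi\|\le w/2$, the gradient difference in $e(z)$ is at most $Cw^{\alpha-3}\|h+\xi\|$. The complementary event has probability at most $C/w$, and on it the difference is at most $2M^{\alpha-2}$. Hence $e(z)\le CM^{\alpha-2}w^{-1}$, and the ratio in (7) is $O(M^{\alpha-2})$.

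**Step 3: general noise, $\dim W\ge2$.** Take $u=w^{1/2}$, so that $P_tu-u\le\mathbb E\|N_t\|^{1/2}\le C\sqrt t$. Direct differentiation on $W$ gives $\Delta u\ge w^{-3/2}/4$. Every spherical mean of $u$ around $z$ is thus at least $u(z)$. For a radius $r\le M$, it is at least $u(z)+cr^2w^{-3/2}$. Since $\xi$ is rotation invariant in $W$,

$$Q(z)\ge c\,\mathbb E\big[\|\xi\|^2;\|\xi\|\le M\big]\,w^{-3/2}.$$

Moreover $|x\cdot\nabla u|\le w^{-3/2}|z\cdot x|$, and we claim that $e(z)\le Cw^{-3/2}$. On the event $\|\xi\|\le w/4$, use the Hessian bound as in Step 2. The complementary event has probability at most $C/w$. On it, use $\|\nabla u(z)\|\le w^{-1/2}$ and $\|\nabla u(y)\|\le\|y\|^{-1/2}$. In dimension at least two, the mean of $\|y\|^{-1/2}$ over any sphere of radius $r$ is at most $Cr^{-1/2}$. This proves the claim. Now (7) follows from $\mathbb E\|\xi\|^2=\infty$.

**Step 4: general noise, $\dim W=1$.** Identify $W$ with $\mathbb R$. Let $\chi(\lambda)=\mathbb E\cos(\lambda\xi)$ and $\varrho(\lambda)=\lambda^2/(1-\chi(\lambda))$. By rotation invariance, $\chi(\lambda)=\mathbb EJ_0(\lambda Y)$, where $J_0$ is the Bessel function and $Y$ is the norm of a planar projection of $N_1$. We use the standard facts

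$$J_0>-\tfrac12,\qquad 1-J_0(r)\asymp r^2\wedge1,\qquad |J_0(r)|\le Cr^{-1/2},\qquad |J_0'(r)|\le C(r\wedge r^{-1/2}).$$

They imply $|J_0(sr)-J_0(r)|\le C(s-1)^{1/2}(1-J_0(r))$ for $s\in[1,2]$. Consequently,

$$
|\chi(\lambda)|\le1-c(\lambda^2\wedge1),\qquad \varrho(\lambda)\le C(1+\lambda^2),\qquad |\varrho(s\lambda)-\varrho(\lambda)|\le C(s-1)^{1/2}\varrho(\lambda). \tag{8}
$$

Infinite variance gives $\varrho(0+)=0$. Take the smoothed potential kernel of the walk,

$$
u(z)=\int_0^\infty\frac{1-\cos\lambda z}{1-\chi(\lambda)}\,e^{-M\lambda}\,d\lambda .
$$

Then $Q(z)=M/(M^2+z^2)$ and $P_tu-u\le\sum_{j<t}\int_0^\infty|\chi|^je^{-M\lambda}d\lambda\le C\sqrt t$. Also $u'(0)=0$ and $\|u''\|_\infty\le\int_0^\infty\varrho\, e^{-M\lambda}d\lambda=o(1/M)$. Since $\mathcal X$ is bounded away from $0$, the numerator in (7) is at most $o(1/M)(1+|z|)^{-2}$. This proves (7).

It remains to check that $u'$ vanishes at infinity for fixed $M$. Write $u'(z)=\int_0^\infty\sin(\lambda z)k(\lambda)\,d\lambda$, where $k(\lambda)=\varrho(\lambda)e^{-M\lambda}/\lambda$. Shifting the integral by the half period $h=\pi/|z|$ gives

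$$
|u'(z)|\le C\sup_{(0,2h]}\varrho+\int_h^\infty|k(\lambda+h)-k(\lambda)|\,d\lambda .
$$

By (8), the integrand is at most $C((h/\lambda)^{1/2}+h)k(\lambda)$. The integral is therefore at most

$$C\int_1^\infty s^{-3/2}\varrho(hs)e^{-Mhs}\,ds+Ch\log(1/h).$$

All these terms tend to zero with $h$, by dominated convergence.

**Step 5: part (b).** For stable noise, take $U(\theta)=\int u_0(\theta\cdot x)\,d\mathcal D$. Lemma B.2, Dynkin's formula and $1+\alpha<3$ give $\eta^{-1}(P_\eta U-U)\ge c_0G$.

For general noise, let $u_0$ instead denote the function of Step 4 at a fixed scale, and take $U(\theta)=\int u_0(\theta\cdot x/\|x\|)\,d\mathcal D$. The same lower bound follows from the formula for $Q$.

In both cases the integrands are slow uniformly in $x$, so $U$ is slow. The drift contributes at most $G(\theta_t)\int\omega(\theta_t\cdot x)\,d\mathcal D$ in absolute value to $\mathcal A_tU$, where

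$$\omega(s)=C\,\mathbb E\sup\big\{|u_0'(y)|:\ |y|\ge|s|-B^2-\|N_1\|\big\}.$$

Here we used that $\|N_1\|$ stochastically dominates $\|N_\eta\|$. This $\omega$ is bounded and vanishes at infinity. ∎

## C Proofs

### C.1 Proof of Theorem 4.1

Call a set $T$ *negligible* if for each $\varepsilon>0$ there is $C_\varepsilon$ such that
$$S_t(\mathbf 1_T)\le C_\varepsilon a(t)+\varepsilon S_t(G)$$
for all admissible processes and all $t$. Subsets and finite unions of negligible sets are negligible. We show, by downward induction on $\dim W$, that every tube $T(W,r)=\{\|\Pi_W\theta\|\le r\}$ with $W\in\mathcal W$ is negligible.

Fix $W$, $r$ and $\varepsilon$, and take $u_W,\Gamma,\omega$ from Lemma B.3(a). Let $\Gamma_r=\min_{\|z\|\le r}\Gamma(z)$. Choose $r'\ge r$ such that $\omega(z)\le\varepsilon\Gamma_r$ for $\|z\|>r'$, and put

$$T'=T(W,r')\cap\big\{G^W\ge\Gamma_{r'}/(2\|\omega\|_\infty)\big\}.$$

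Checking separately on $T'$, on $T(W,r')\setminus T'$ and outside $T(W,r')$, we find

$$
\mathcal A_tu_W\ge\Big(\tfrac12\Gamma_r\mathbf 1_{T(W,r)}-\varepsilon\Gamma_rG-\|\omega\|_\infty\mathbf 1_{T'}\Big)(\theta_t). \tag{9}
$$

If $W=\operatorname{span}\mathcal X$, then $T'$ is empty. Otherwise, Lemma B.1 with $E=\mathcal X\setminus W$ covers $T'$ by finitely many sets $T(W,r')\cap\{|\theta\cdot x_j|\le r''\}$ with $x_j\notin W$. Each lies in a tube of the larger space $W+\mathbb Rx_j$, so $T'$ is negligible by induction.

Take expectations in (9) and sum over time. Since $u_W$ is slow and $T'$ is negligible,

$$\tfrac12\Gamma_rS_t(\mathbf 1_{T(W,r)})\le C_\varepsilon a(t)+3\varepsilon\Gamma_rS_t(G).$$

This completes the induction.

Now take $U,c_0,\omega$ from Lemma B.3(b). By Lemma B.1, the set $T''=\{\int\omega(\theta\cdot x)\,d\mathcal D\ge c_0/2\}$ is covered by finitely many slabs, so it is negligible. Therefore

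$$
\tfrac12c_0S_t(G)\le\mathbb E[U(\theta_t)-U(\theta_0)]+\|\omega\|_\infty S_t(\mathbf 1_{T''})\le Ca(t)+\tfrac14c_0S_t(G).
$$

As $S_t(G)\le t$ is finite, we get $S_t(G)\le Ca(t)$. No constant depends on the starting point, so the argument also applies from time $s$, conditionally on $\mathcal F_s$. This proves the case $j=1$.

Higher moments follow by Khas'minskii's argument. Let $V_u=\eta\sum_{u\le u'<s+t}\|b_{u'}\|$. Then

$$V_s^j\le j\,\eta\sum_{s\le u<s+t}\|b_u\|\,(B^2+V_{u+\eta})^{j-1}.$$

Condition each term on $\mathcal F_{u+\eta}$, and use induction on $j$ together with $a\ge1$. ∎

### C.2 Proof of Theorem 4.2

Let $\Pi$ be either $\theta\mapsto\theta\cdot x$ or $\Pi_W$, with rank $m\ge1$. Let $p_s$ be the density of $\Pi N_s$. In the first case the constants in (1) are uniform in $x\in\mathcal X$, because $\psi$ is bounded above and below there. For grid times $h\le t$, define

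$$
D(h)=\sup_y\ \mathbb E\,p_{1+h}(\Pi\theta_{t-h}-y).
$$

The probabilities to be bounded are at most $CD(0)$, while $D(t)\le C(1+t)^{-m/\alpha}$. We claim that

$$
D(h)\le\big(1+C(1+h)^{1-2/\alpha}\big)D(h')\qquad\text{if }h<h'\le t\text{ and }1+h'\le3(1+h). \tag{10}
$$

Put $s=1+h$, $s'=1+h'$ and $r=s^{1/\alpha}$. Write $\Pi\theta_{t-h}-y=Y+\xi+A$. Here $Y=\Pi\theta_{t-h'}-y$, and $\xi$ and $A$ are the projected noise and drift accumulated between times $t-h'$ and $t-h$. Let $\mathbb E'$ denote expectation given $\mathcal F_{t-h'}$. Then $\mathbb E'p_s(Y+\xi)=p_{s'}(Y)$. By (1) and scaling,

$$
|p_s(Y+\xi+A)-p_s(Y+\xi)|\le C\,\frac{\|A\|}r\Big(1+\frac{\|A\|}r\Big)^kp_s(Y+\xi).
$$

By Theorem 4.1, each conditional $L^j$ norm of $\|A\|/r$ is at most $C_js^{1-2/\alpha}$. Hölder's inequality with exponent $q=1+1/(m+1)$ therefore gives

$$
\mathbb E'p_s(Y+\xi+A)\le p_{s'}(Y)+Cs^{1-2/\alpha}\kappa(Y),\qquad \kappa=\|p_s\|_\infty^{1-1/q}\,p_{s'}^{1/q}.
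$$

Another application of Hölder's inequality shows that

$$
\int p_1^{1/q}\le\Big(\int(1+\|y\|)\,p_1(y)\,dy\Big)^{1/q}\Big(\int(1+\|y\|)^{-m-1}dy\Big)^{1-1/q}<\infty .
$$

Hence $\int\kappa\le C$, by scaling. By (1), $\kappa$ changes by at most a constant factor over distances up to $r$, so $\kappa\le C\,\kappa*p_{s'}$. Thus $\mathbb E\kappa(Y)\le CD(h')$, which proves (10).

Apply (10) along $h_0=0$ and $h_j=\min(2^{j-1}\eta\lceil1/\eta\rceil,\,t)$. The product of the factors is bounded because $\alpha<2$, so $D(0)\le CD(t)$. Finally, summing the small-ball bound over unit intervals gives $\mathbb Eg(\theta_t\cdot x)\le C(1+t)^{-1/\alpha}$. Integrating in $x$ gives the bound on $\mathbb EG(\theta_t)$. ∎

### C.3 Proof of Theorem 3.1

First let $\eta>0$. Removing the gradient steps one at a time gives, for any function $\Phi$,

$$
\Phi(\theta_t)-\Phi(\theta_0+N_t)=\sum_{s<t}\Big[\Phi(\theta_s+\eta b_s+N_t-N_s)-\Phi(\theta_s+N_t-N_s)\Big]. \tag{11}
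$$

Take $\Phi(\theta)=\varphi(\theta\cdot x)$. The variable $(N_t-N_s)\cdot x$ is independent of $(\theta_s,b_s)$, and its density is at most $C(t-s)^{-1/\alpha}$. Also $\int|\varphi(z+h)-\varphi(z)|\,dz\le|h|\,\|\varphi'\|_{L^1}$. Theorem 4.2 therefore yields

$$
\mathbb E|\Phi(\theta_t)-\Phi(\theta_0+N_t)|\le C\eta\sum_{s<t}(t-s)^{-1/\alpha}(1+s)^{-1/\alpha}\le Ct^{1-2/\alpha}. \tag{12}
$$

The same density bound gives

$$
\mathbb E|\Phi(\theta_0+N_t)-\operatorname{sign}(N_t\cdot x)|\le Ct^{-1/\alpha}\big(\|\varphi-\operatorname{sign}\|_{L^1}+2\mathbb E\|\theta_0\|\big)=o(t^{1-2/\alpha}). \tag{13}
$$

These prove the first bound. The $n$ signs are independent and centred, so their average has expected modulus at most $n^{-1/2}$. This gives the second bound, and the risk bound follows from $|\partial_1\ell|\le B$.

For $\eta=0$, fix $t$ and let $\eta=t/j$ with $j\to\infty$. The drift is bounded, and it is Lipschitz both in the neuron and in the (empirical) law for the 1-Wasserstein distance. By Gronwall's lemma, the Euler scheme converges in $L^1$ at time $t$. Our constants do not depend on $\eta$, so the bounds pass to the limit. ∎

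### C.4 Proof of Theorem 3.2

All estimates below are uniform in $\eta\in(0,1]$, so the case $\eta=0$ follows as in Section C.3. Taking expectations in (11) gives

$$
\mathbb E\Phi(\theta_t)-\mathbb EP_t\Phi(\theta_0)=\eta\sum_{s<t}\mathbb E\int_0^1b_s\cdot\nabla P_{t-s}\Phi(\theta_s+r\eta b_s)\,dr. \tag{14}
$$

**Step 1: freezing the residual.** Take $\Phi(\theta)=\varphi(\theta\cdot x)$. By (13), the left side of (14) is $f_t(x)+o(t^{1-2/\alpha})$. We have $\nabla P_\tau\Phi=xJ_\tau$, where $J_\tau(\theta)=\mathbb E\varphi'((\theta+N_\tau)\cdot x)$ satisfies

$$|J_\tau|\le C\tau^{-1/\alpha},\qquad \|\nabla J_\tau\|\le C\tau^{-2/\alpha}.$$

Fix $\varepsilon\in(0,1/2)$. As in (12), for large $t$ the times $s\notin[\varepsilon t,(1-\varepsilon)t]$ contribute at most $C\varepsilon^{1-1/\alpha}t^{1-2/\alpha}$. From now on $s\in[\varepsilon t,(1-\varepsilon)t]$, constants may depend on $\varepsilon$, and error terms are uniform in $s$.

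By Theorem 4.2, dropping $r\eta b_s$ changes the expectation in (14) by $O(t^{-3/\alpha})$. By Theorems 3.1 and 4.2, replacing $f_s$ by $0$ inside $b_s$ changes it by $O(t^{1-4/\alpha})$. The expectation is therefore $\mathbb E\Phi_s(\theta_s)+o(t^{-2/\alpha})$, where

$$
\Phi_s(\theta)=-J_{t-s}(\theta)\int(x\cdot x')\,\varphi'(\theta\cdot x')\,\mu(dx'),\qquad |\Phi_s|\le Ct^{-1/\alpha}G .
$$

**Step 2: replacing the neuron by the free process.** Apply (14) to $\Phi_s$ on $[0,s]$. By (1) for the density of $N_1$ on $\mathbb R^d$, we have $\|\nabla P_\tau\Phi_s\|\le C\tau^{-1/\alpha}P_\tau|\Phi_s|$. Bounded shifts change $G$ by at most a constant factor. Hence

$$
|\mathbb E\Phi_s(\theta_s)-\mathbb EP_s\Phi_s(\theta_0)|\le Ct^{-1/\alpha}\Sigma,\qquad
\Sigma=\eta\sum_{0<\tau\le s}\tau^{-1/\alpha}\,\mathbb E\big[(G\,P_\tau G)(\theta_{s-\tau})\big].
$$

We show that $\Sigma=o(t^{-1/\alpha})$. Fix $\tau_0\ge1$. Since $P_\tau G\le C\tau^{-1/\alpha}$, Theorem 4.2 bounds the terms with $\tau>s/2$ by $Ct^{1-3/\alpha}$ in total. It bounds those with $\tau_0<\tau\le s/2$ by $C\tau_0^{1-2/\alpha}t^{-1/\alpha}$.

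For $\tau\le\tau_0$ we have

$$P_\tau G\le H:=\int\omega(\theta\cdot x')\,d\mathcal D,\qquad \omega(z)=\mathbb E\sup_{|r|\le\|N_{\tau_0}\|}g(z+r)\le1 .$$

Given $\delta>0$, Lemma B.1 covers $\{H\ge\delta\}$ by finitely many slabs with normals $x_j$. For each $j$, apply the lemma again with $E=\mathcal X\setminus\mathbb Rx_j$, which has full mass by hypothesis. Intersecting the covers shows that $\{H\ge\delta\}$ lies in finitely many tubes $T(W,r)$ with $\dim W=2$. Theorem 4.2 then gives

$$
\mathbb E[(GH)(\theta_{s-\tau})]\le C\delta t^{-1/\alpha}+C_{\delta,\tau_0}t^{-2/\alpha}.
$$

Letting $t\to\infty$, then $\delta\to0$, then $\tau_0\to\infty$ proves that $\Sigma=o(t^{-1/\alpha})$.

**Step 3: the free computation.** By independence of increments,

$$
\mathbb EP_s\Phi_s(\theta_0)=-\int(x\cdot x')\,\mathbb E\big[\varphi'((\theta_0+N_t)\cdot x)\,\varphi'((\theta_0+N_s)\cdot x')\big]\,\mu(dx').
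$$

Let $u=s/t$. The pair $(N_t\cdot x,N_s\cdot x')$ has the law of $\sigma t^{1/\alpha}(L_1\cdot x,L_u\cdot x')$. The characteristic function of $(L_1\cdot x,L_u\cdot x')$ is

$$
\exp\big(-u\psi(\lambda x+\lambda'x')-(1-u)\psi(\lambda x)\big)\le\exp\big(-c(|\lambda|^\alpha+|\lambda'|^\alpha)\big).
$$

Its density is therefore uniformly Lipschitz and continuous in $u$. Since $\int\varphi'=2$, the inner expectation equals $\sigma^{-2}t^{-2/\alpha}(4q_u(x,x')+o(1))$, uniformly in $x'$ and $s$.

Inserting this into (14) produces a Riemann sum over $u\in[\varepsilon,1-\varepsilon]$. Conditioning on $L_u$ gives $q_u\le C(u(1-u))^{-1/\alpha}$, with $C$ independent of $\varepsilon$. We may thus let $\varepsilon\to0$, which proves the first limit. The second follows from Theorem 3.1, dominated convergence, and
$$R(f_t)-R(0)=\int f_t\,d\mu+O(\|f_t\|_\infty^2).$$

**Step 4: positivity.** Type-III noise is a Brownian motion time-changed by an independent stable subordinator $(T_u)$. Let $\hat x=x/\|x\|$ and $\rho=\hat x\cdot\hat x'$. Conditioning on the subordinator gives

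$$
K_\alpha(x,x')=c\,\rho\int_0^1\mathbb E\Big[(T_uT_1)^{-1/2}\big(1-\rho^2T_u/T_1\big)^{-1/2}\Big]du=\sum_{j\ge0}c_j\,\rho^{2j+1}.
$$

Every $c_j$ is positive, and $\sum_jc_j=K_\alpha(x,x)<\infty$. Hence

$$\iint K_\alpha\,d\mu\,d\mu=\sum_{j\ge0}c_j\Big\|\int\hat x^{\otimes(2j+1)}d\mu\Big\|^2 .$$

If this vanishes, then $\mu$ annihilates all odd polynomials in $\hat x$. When the model has biases, $x\mapsto\hat x$ embeds $\mathcal X$ as a compact subset of an open hemisphere. Every continuous function on that subset extends to an odd continuous function on the sphere, and so is a uniform limit of odd polynomials. Thus $\mu=0$. ∎

### C.5 Proof of Theorem 3.3

Theorem 4.1 gives $\mathbb E\|\theta^i_t-N^i_t\|\le C\sqrt t$ for $t\ge1$, uniformly in $n$. In the notation of Step 4 of Lemma B.3, $\varrho(0+)=0$ implies $\chi(\lambda/\sqrt t)^t\to0$ for every $\lambda\ne0$. Integrating against a Gaussian density in $\lambda$, we obtain

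$$\mathbb E\exp\big(-(N_t\cdot x)^2/(2t)\big)\to0 .$$

So $|N_t\cdot x|/\sqrt t\to\infty$ in probability. With probability tending to one, uniformly in $n$, the number $\theta^i_t\cdot x$ therefore has the sign of $N^i_t\cdot x$ and modulus at least $\sqrt t$. Since $\varphi$ is bounded and $\varphi(\pm\infty)=\pm1$, the first claim follows. Averaging the independent centred signs gives the second. ∎
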